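# The Complexity of Computing Optimal Assignments under Almost All Variable Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Reith and Vollmer proved that finding the lexicographically minimal satisfying assignment of an $S$-formula, for a finite set $S$ of nonempty boolean relations, is either polynomial-time solvable or OptP-complete. Their reductions prescribe the ordering of the variables. We determine, up to polylogarithmic factors in the exponent, how far this can be avoided.

For every $S$ on the hard side, every function computable with $r$ adaptive NP queries reduces to an $S$-formula with $n$ variables whose minimal assignment gives the right answer for all but a fraction $2^{-n/(r\,\mathrm{polylog}\,n)}$ of the $n!$ orderings. In particular, OptP-hardness holds for all but a fraction $2^{-n^{1-\varepsilon}}$, for every $\varepsilon>0$.

Conversely, if a language has such a reduction with fraction at most $\min\{1/4,2^{-n/r}\}$, even to unrestricted formulae, then a bounded-error randomized algorithm decides it with $O(r\log(2r)\log|x|)$ NP queries on input $x$. Hence $\varepsilon$ cannot be replaced by $o(1)$ unless $\mathrm{P}^{\mathrm{NP}}\subseteq\mathrm{BPP}^{\mathrm{NP}[|x|^{o(1)}]}$.

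## 1 Introduction

In 1988 Krentel [Kre88] showed that finding the lexicographically extremal satisfying assignment of a formula is complete for OptP. Ten years later Reith and Vollmer [RV98] classified this problem in Schaefer's framework [Sch78], where clauses are built from a fixed set $S$ of relations. The minimal assignment is easy to find if $S$ is 0-valid, Horn, anti-Horn, bijunctive or affine. For every other $S$ the problem is OptP-complete.

After their hardness proof, Reith and Vollmer point out that it depends on being able to order the variables. The ordering gives oracle answers their priorities, puts auxiliary variables last, and simulates the constant 0. Some control over it seems necessary. Every inclusion-minimal model is lexicographically minimal for *some* ordering, and Chen and Toda [CT95] showed that such a model can be found with logarithmically many NP queries and a nondeterministic guess. Ordering also matters for easier problems: the lexicographically first maximal independent set is P-complete, but can be found quickly in parallel when the ordering is random [BFS12].

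In this paper the reduction has to produce its formula without knowing the ordering. We call an ordering *exceptional* if the answer read off the minimal assignment is wrong, and we ask how rare exceptional orderings can be made.

We show that the whole dichotomy survives. For every hard $S$ and every $\varepsilon>0$, OptP-hardness holds with a fraction of at most $2^{-n^{1-\varepsilon}}$ exceptional orderings, where $n$ is the number of variables (Corollary 13). More precisely, a computation with $r$ adaptive NP queries can be simulated with a fraction $2^{-n/(r\,\mathrm{polylog}\,n)}$ (Theorem 12).

We then show that the division by $r$ is necessary. A fraction $2^{-n/r}$ yields a randomized algorithm with $r$ NP queries, up to logarithmic factors (Theorem 16). Thus, for languages and randomized reductions, *the rarity of exceptional orderings measures the number of adaptive NP queries* (Corollary 17). For example, a fraction $2^{-\Omega(n)}$ can be achieved only for languages in $\mathrm{BPP}^{\mathrm{NP}[O(\log|x|)]}$. These are relations between complexity classes; we prove no unconditional separation, and a polylogarithmic gap remains.

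For a prescribed ordering, the number of queries is known to correspond to the number of leading bits one wants [Kre88, tCS13]. The closest predecessor of our algorithm is that of Karp, Upfal and Wigderson [KUW88], who use random orderings to find a maximal set of an independence system in $O(\sqrt n)$ expected rounds. Ours can use as few as constantly many rounds, at the price of a controlled distortion of the ordering. We know of no earlier work on OptP-hardness for almost all orderings. Several tools in the hardness proof come from private circuits and probabilistically checkable proofs, and they are credited where they occur.

## 2 Preliminaries

Throughout, $S$ is a finite set of nonempty boolean relations. An *$S$-formula* is a conjunction of clauses, each applying a relation of $S$ to variables, not necessarily distinct. We call $S$ *Schaefer* if it is Horn, anti-Horn, bijunctive or affine. It is *0-valid* (*1-valid*) if every relation contains the all-zero (all-one) tuple. We call $S$ *hard* if it is neither Schaefer nor 0-valid.

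A *model* is a satisfying assignment. For an ordering $\pi$ of the variables of $\Phi$, let $\min_\pi(\Phi)$ be the lexicographically least model, or $\bot$ if there is none.

Logarithms are binary, and $[N]=\{1,\dots,N\}$. By $\mathrm{polylog}\,N$ we mean a bound $(\log N)^{O(1)}$, which may differ between occurrences. Hamming weight is denoted by $\mathrm{wt}$.

We use the following known results.

**Proposition 1 ([RV98]).** *If $S$ is not hard, then $\min_\pi(\Phi)$ is computable in polynomial time from an $S$-formula $\Phi$ and $\pi$. Otherwise this function is OptP-complete under metric reductions.*

A *polymorphism* of $S$ is a boolean function under whose coordinatewise application all relations of $S$ are closed.

**Proposition 2 (Post; see [Che09]).** *If $S$ is not Schaefer, then each of its polymorphisms is a constant, a projection or a negated projection.*

**Proposition 3 ([GS89, Coo88]).** *For a nondeterministic random access machine running in time $N\,\mathrm{polylog}\,N$, one can construct in time polynomial in $N$ a 3-CNF with $N\,\mathrm{polylog}\,N$ clauses whose models, restricted to designated variables, are exactly the accepted inputs of a given length.*

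**Proposition 4 ([BS08], Theorem 3.2).** *Let $\mathbb F$ be a finite field of characteristic 2, let $L\subseteq\mathbb F$ be an affine $\mathbb F_2$-subspace with $|\mathbb F|\le2|L|$, and let $C\subseteq\mathbb F^L$ be a Reed–Solomon code. One can compute in polynomial time matrices $P,Q$ over $\mathbb F$, with $|L|\,\mathrm{polylog}\,|L|$ rows and $\mathrm{polylog}\,|L|$ nonzero entries per row, such that:*

1. *for every $\lambda\in C$ there is $\mu$ with $P\lambda+Q\mu=0$;*
2. *for all $\lambda,\mu$, the Hamming distance from $\lambda$ to $C$ is at most $\kappa\cdot\mathrm{wt}(P\lambda+Q\mu)$, where $\kappa=\mathrm{polylog}\,|L|$.*

This is the strong proof of proximity of Ben-Sasson and Sudan in matrix form. The vector $\mu$ is the proof. The rows are the tests of the verifier, which are $\mathbb F$-linear, listed for all random choices. See also [BCF+16] for the linear structure.

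We may assume that the columns are sparse too, by the degree reduction of [PY91]. Replace each unknown by copies indexed by a hypercube, with one copy for each occurrence and one representing the unknown itself. Add equalities along the edges. A set of at most half the vertices has at least as many outgoing edges as elements. So the number of copies that differ from the most frequent value is at most twice the number of violated equalities. Resetting these copies shows that property 2 survives, with $\kappa$ multiplied by a constant.

**Proposition 5.**

1. *([VV86, BCGL92]) A witness for a satisfiable NP instance can be found with probability $0.99$ in randomized polynomial time with one round of parallel NP queries.*
2. *([BH91]) A language decidable in polynomial time with constantly many rounds of parallel NP queries is decidable with logarithmically many adaptive NP queries.*

## 3 Minimization Problems without a Prescribed Ordering

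The bounds $r=r(|x|)\ge1$ below are polynomially bounded and computable in time polynomial in $|x|$. A superscript $\mathrm{NP}[r]$ allows $r$ adaptive NP queries. Languages are identified with their characteristic functions.

**Proposition 6 ([Kre88]).** *For $f\in\mathrm{FP}^{\mathrm{NP}[r]}$ there is a polynomial-time function $\varphi(x,y)$ with values in $\{0,\dots,2^r-1\}$ such that $f(x)$ is computable in polynomial time from $x$ and*
$$\mathrm{opt}(x)=\max_y\varphi(x,y),$$
*where $y$ ranges over strings of polynomial length.*

The problem of [RV98] is the following.

> PROBLEM: $\mathit{LexMin}\mathrm{SAT}(S)$
> INSTANCE: An $S$-formula $\Phi$ and an ordering $\pi$ of its variables
> OUTPUT: $\min_\pi(\Phi)$

An *order-free reduction* from $f$ to this problem consists of functions $g_1,g_2\in\mathrm{FP}$, where $\Phi_x=g_2(x)$ is an $S$-formula. An ordering $\pi$ is *exceptional* for $x$ if
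$$g_1\bigl(x,\pi,{\min}_\pi(\Phi_x)\bigr)\ne f(x).$$
The reduction has *loss $r$* if, for all sufficiently long $x$, the fraction of exceptional orderings is at most
$$\min\{1/4,\;2^{-n/r}\},$$
where $n$ is the number of variables of $\Phi_x$. Measuring the exponent against $n$ ensures that independent repetition does not improve the loss.

In a *randomized* order-free reduction, $g_1$ and $g_2$ share a random string, and the bound must hold with probability at least $0.99$ over this string. The same definitions apply to formulae with constants and to unrestricted formulae.

## 4 Asking Questions with a Random Ordering

Fix $\varphi$, $r$ and $x$, and write $\mathrm{opt}=\mathrm{opt}(x)$. In this section only $N$ variables $z_1,\dots,z_N$ are ordered, and all others are existentially quantified.

To give a negative oracle answer, a model will have to set a block of these variables to 1. Blocks come from families in which a member can always be found among the last $m$ variables, but only rarely among noticeably fewer. The families are an efficiently checkable variant of Turán systems and of the set-inclusion families of [FGLS19].

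**Lemma 7.** *Let $a\ge2$ and $w=a^2<m\le n'\le N$, where $a$ divides $m$. There is a family $\mathcal B(n',m)$ of $w$-subsets of $[n']$ such that every $m$-subset of $[n']$ contains a member, and*
$$|\mathcal B(n',m)|\le N^{O(a)}\Bigl(\frac{n'}{m-w}\Bigr)^{w}.$$
*After polynomial-time preprocessing, members have descriptions that can be checked and expanded in time $w\,\mathrm{polylog}\,N$.*

*Proof.* Let $\nu=\lceil2\log N\rceil$, and construct the field $\mathbb K$ with $2^{\nu a}$ elements. A description consists of

- a partition of $[n']$ into $a$ intervals of lengths $n_j\ge m/a$;
- two elements $\alpha,\beta\in\mathbb K$;
- for each $j$, an integer $0\le i_j<M_j:=\lceil4a\,(an_j/(m-w))^a\rceil$.

Since $M_j\le 5aN^a\le|\mathbb K|$, we can regard $i_j$ as an element of $\mathbb K$. Read $\alpha i_j+\beta$ as $a$ numbers of $\nu$ bits, and reduce them modulo $n_j$. This gives $a$ elements of interval $j$. The description is valid if the $w$ elements obtained are distinct.

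Fast multiplication gives the time bound. The size bound follows by counting descriptions, since $\prod_j(an_j)\le (n')^a$.

Given an $m$-set $X$, choose intervals containing $m/a$ elements of $X$ each. A uniform $\nu$-bit number has any given residue modulo $n_j$ with probability at least $(1-1/N)/n_j$. So a uniform element of $\mathbb K$ yields $a$ distinct elements of $X$ in interval $j$ with probability at least $\frac12((m-w)/(an_j))^a$.

For random $\alpha,\beta$, the $M_j$ candidates $\alpha i+\beta$ are uniform and pairwise independent, and at least $2a$ of them succeed in expectation. By Chebyshev's inequality, all fail with probability at most $1/(2a)$. Hence some pair $\alpha,\beta$ works for all intervals. ∎

A single wrong answer will be too likely for our purposes. We therefore use a search procedure that tolerates many, in the spirit of [RMK+80].

Put $\ell=\lceil\log(r+1)\rceil$ and $q=2r\ell$. The procedure maintains a number $v$, initially 0, and runs for $2r$ phases. In each phase, let $\theta_j$ be the least multiple of $2^j$ greater than $v$. The procedure does binary search over $\theta_0\le\dots\le\theta_{2^\ell-2}$, asking exactly $\ell$ questions "is $\mathrm{opt}\ge\theta_j$?". It then replaces $v$ by the largest threshold answered positively, if there is one.

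All positive answers are true if and only if the final $v$ is at most $\mathrm{opt}$. A *lie* is a false negative answer.

*If all positive answers are true and there are fewer than $r$ lies, then finally $v=\mathrm{opt}$.* Indeed, $v$ never decreases and never exceeds $\mathrm{opt}$, so the common prefix of their $r$-bit expansions never shrinks. Suppose $j$ is the highest position in which they differ. Then $\theta_j\le\mathrm{opt}<\theta_{j+1}$, so a phase without lies sets $v=\theta_j$ and lengthens the prefix. There are at least $r$ such phases.

Let $a$ be a sufficiently large polynomial in $|x|$, and put
$$w=a^2,\qquad \Delta=8\ell w,\qquad N=4q\Delta,\qquad m_i=N/2-(i-1)\Delta\quad(1\le i\le q+1).$$
Thus $N/4\le m_i\le N/2$. A *certificate* for $z\in\{0,1\}^N$ consists of the following.

1. Answers to the $q$ questions, the resulting final value $v$, and a string $y$ with $\varphi(x,y)\ge v$.
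2. Descriptions of blocks $B_1,\dots,B_q$, on all of which $z$ equals 1. Here $V_1=[N]$ and $V_{i+1}=V_i\setminus B_i$. If answer $i$ is positive, then $B_i=\emptyset$. Otherwise $B_i$ is a member of $\mathcal B(|V_i|,m_i)$, carried to $V_i$ by the increasing bijection.

Call $z$ *feasible* if it has a certificate. The all-one vector is feasible, and feasibility is preserved when zeros are changed to ones.

Keeping $V_i$ in a balanced search tree, we can check a certificate in time $N\,\mathrm{polylog}\,N$. Proposition 3 therefore gives a 3-CNF $\psi$ with $N\,\mathrm{polylog}\,N$ clauses whose models contain exactly the feasible vectors $z$, together with their certificates.

Call a feasible $z$ *stable* for an ordering $\pi$ of $[N]$ if no feasible vector is lexicographically smaller on the first $3N/4$ positions of $\pi$.

**Lemma 8.** *Let $K=w/(8\ell)=N/(512\,r\ell^3)$. For all but a fraction $2^{-K}$ of the orderings of $[N]$, every certificate of every stable vector has $v=\mathrm{opt}$.*

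*Proof.* Consider a certificate of a stable $z$ and a negative answer $i$. Put $m_i'=m_{i+1}$ if this answer is a lie, and $m_i'=m_i$ otherwise. Let $Y$ consist of the last $m_i'$ elements of $V_i$ under $\pi$. We claim that $B_i\subseteq Y$.

Keep the answers and blocks before $i$. Answer question $i$ truthfully and all later questions negatively. All new blocks can be chosen inside $Y$ by Lemma 7, because each removes $w$ elements while $m_j$ drops by $\Delta\ge w$. Hence the characteristic vector $z'$ of $B_1\cup\dots\cup B_{i-1}\cup Y$ is feasible.

An element $e\in B_i\setminus Y$ would precede all of $Y$, and so would lie among the first $3N/4$ positions. Up to $e$ we would have $z'\le z$ coordinatewise, with strict inequality at $e$. This contradicts stability and proves the claim.

Now fix an answer sequence with true positive answers and at least $r$ lies, and fix a sequence of blocks for it. For a random $\pi$, the claim holds at $i$ with probability at most $(m_i'/|V_i|)^w$. These events are independent, since the positions of $B_i$ within $V_i$ are independent of the ordering induced on $V_{i+1}$.

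Sum over the block sequences using Lemma 7. The total is at most
$$N^{O(aq)}\prod_{i=1}^q\Bigl(\frac{m_i}{m_i-w}\Bigr)^w\prod_{i\text{ a lie}}\Bigl(\frac{m_{i+1}}{m_i}\Bigr)^w
\le N^{O(aq)}\exp\Bigl(\frac{4qw^2-2rw\Delta}{N}\Bigr)=N^{O(aq)}e^{-K}.$$
There are at most $2^q$ answer sequences, and $K=a^2/(8\ell)$. For sufficiently large $a$ the overall sum is at most $2^{-K}$. ∎

## 5 Hiding the Auxiliary Variables

In an $S$-formula the auxiliary variables of $\psi$ are ordered too. One that happens to come early is minimized first and may exclude the right answer. We need an encoding in which fixing a few auxiliary variables excludes very little.

This is a form of security against probing [ISW03]; see [BV26] for recent related work on private proofs. We prove the version we need, starting with the dual of Proposition 4.

**Lemma 9.** *Let $C\subseteq\mathbb F^L$ be the code of polynomials of degree less than $D<|L|$, with $\mathbb F,L$ as in Proposition 4. One can construct a homogeneous linear system in unknowns $(c,\xi)$, of size $|L|\,\mathrm{polylog}\,|L|$ and with $\mathrm{polylog}\,|L|$ entries per row and column, such that for some $\kappa=\mathrm{polylog}\,|L|$:*

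1. *the $c$-parts of its solutions form $C$;*
2. *for every set $T$ of at most $D/(3\kappa)$ coordinates of $\xi$ there is $J\subseteq L$, with $|J|\le2\kappa|T|$, such that every $c\in C$ vanishing on $J$ extends to a solution in which $\xi$ vanishes on $T$.*

*Proof.* The dual code $C^\perp$ is a Reed–Solomon code on $L$ of distance $D+1$. Apply Proposition 4 to it, and take the system
$$c=P^{\mathsf T}\xi,\qquad Q^{\mathsf T}\xi=0.$$
Let $\Lambda_T$ be the space of all $\lambda$ such that $P\lambda+Q\mu$ is supported in $T$ for some $\mu$.

The vectors $\xi$ with $Q^{\mathsf T}\xi=0$ and $\xi|_T=0$ form the orthogonal complement of $\mathrm{im}\,Q+\mathbb F^T$. Their images under $P^{\mathsf T}$ therefore form $\Lambda_T^\perp$. Since $\Lambda_\emptyset=C^\perp$, part 1 follows.

Let $\Lambda'$ consist of the words in $\Lambda_T$ of weight at most $\kappa|T|$. Proposition 4 gives $\Lambda_T=C^\perp+\Lambda'$. The set $\Lambda'$ is a subspace: the sum of two members differs from a third by a word of $C^\perp$ of weight at most $3\kappa|T|\le D$, which must be zero.

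Let $J$ be the union of the supports of the words in $\Lambda'$. A random member is nonzero at each point of $J$ with probability at least $1/2$, so $|J|\le2\kappa|T|$. Every $c\in C$ vanishing on $J$ lies in $\Lambda_T^\perp$. ∎

A *product constraint* is an equation $\alpha\beta=\gamma$ between boolean literals. The next proof uses arithmetization along a routing network, as in [BS08], and masking of low-degree extensions, as in [BCGV16].

**Lemma 10.** *From $\psi$ one can construct in polynomial time a system $\Psi$ of $N\,\mathrm{polylog}\,N$ product constraints. It contains $z_1,\dots,z_N$, and each variable occurs in $\mathrm{polylog}\,N$ constraints. Moreover:*

1. *Every feasible $z$ extends to a solution. From any solution, a certificate of its $z$-part can be computed in polynomial time.*
2. *For every set $T$ of at most $N/\mathrm{polylog}\,N$ variables there is $J\subseteq[N]$ of size at most $|T|\,\mathrm{polylog}\,N$, containing all $e$ with $z_e\in T$, with the following property. If a solution has $z$-part $z$, and a feasible $z'$ agrees with $z$ on $J$, then $z'$ extends to a solution that agrees with the given one on $T$.*

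*Proof.* We may assume that $\psi$ has $s\ge N$ clauses of three literals each and mentions every $z_e$. Choose $h$ with $4s\le2^h<8s$. In the field $\mathbb F$ with $2^{h+4}$ elements take an $\mathbb F_2$-subspace $H$ with basis $\epsilon_1,\dots,\epsilon_h$. Let $L$ be the complement of a hyperplane containing $H$. Then $|L|=8|H|$ and $L+H=L$.

*Equations on $H$.* Give each clause its own base point $p$ in the span of $\epsilon_3,\dots,\epsilon_h$, and give its literals the slots $p,\ p+\epsilon_1,\ p+\epsilon_2$. Choose one slot $p_e$ of each $z_e$. Let $\sigma$ be a permutation of $H$ that cycles through the slots of each variable and fixes unused points.

Beneš routing [Ben65] gives $\sigma=\sigma_1\circ\dots\circ\sigma_{2h-1}$, where $\sigma_j$ moves each point by $0$ or by one fixed basis vector $\delta_j$. Consider these equations for functions $\eta_0,\dots,\eta_{2h-1},\zeta$, required for all $p\in H$:
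$$\begin{aligned}
&\eta_j(p)=\eta_{j-1}(p)+c_j(p)\bigl(\eta_{j-1}(p)+\eta_{j-1}(p+\delta_j)\bigr)\qquad(1\le j\le 2h-1),\\
&\eta_0(p)^2=\eta_0(p),\qquad \eta_{2h-1}(p)=\eta_0(p),\qquad \zeta(p)=c(p)\eta_0(p),\\
&c'(p)\prod_{\delta\in\{0,\epsilon_1,\epsilon_2\}}\bigl(\eta_0(p+\delta)+c''(p+\delta)\bigr)=0.
\end{aligned}$$
Here $c_j$, $c$ and $c'$ are the characteristic functions of the points moved by $\sigma_j$, of the points $p_e$, and of the base points. The function $c''$ gives the value that makes the literal in a slot true.

The equations say that $\eta_0$ is boolean, is constant on the slots of each variable, and satisfies all clauses. So their solutions describe the models of $\psi$, with $z_e=\zeta(p_e)$.

*The system.* Extend the coefficient functions to polynomials of degree less than $|H|$. Let the unknown functions be polynomials of degree less than $2|H|$. Each equation becomes $G=0$ on $H$, where $\deg G<7|H|$. Equivalently, $G=Z_HB_G$ with $\deg B_G<6|H|$, where $Z_H$ is the vanishing polynomial of $H$. It suffices to check this identity on $L$.

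Introduce a table of values of $\zeta$ on $\mathbb F$, and tables on $L$ for all $\eta_j$ and $B_G$. Impose

- the degree bound on each table, by Lemma 9;
- the equations $G(p)=Z_H(p)B_G(p)$ for $p\in L$;
- the equations $\zeta(p_e)=z_e$.

Write field elements in binary. Express each equation by a circuit of polylogarithmic size, made of conjunctions and negations, with a variable for each gate. Its output $o$ is forced to 1 by $o\cdot\neg o=\neg o$. This is $\Psi$, and part 1 follows by interpolation.

*Part 2.* Each variable in $T$ is determined by polylogarithmically many field elements, which are table entries or coordinates of the vectors $\xi$. For $z_e$ we use the entry $\zeta(p_e)$.

Let $E_0\subseteq\mathbb F$ contain the positions of these table entries, and the sets supplied by Lemma 9 for these coordinates. Let $E$ be the union of $E_0$ and its shifts by the basis vectors. Then $|E|\le|T|\,\mathrm{polylog}\,N\le|H|$. Put $J=\{e:p_e\in E\}$.

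Given $z'$, solve the equations on $H$ for it. Extend the new functions to polynomials of degree less than $2|H|$ that agree with the old ones on $E\setminus H$.

The new $\zeta$ also agrees with the old one on $E\cap H$, by the choice of $J$. The new quotients $B_G$ agree with the old ones on $E_0\cap L$, because $Z_H$ does not vanish there. So every table is unchanged at its positions in $E_0$. Apply Lemma 9 to the difference between each new table and the old one. This leaves the relevant coordinates of $\xi$ unchanged, and hence all of $T$. ∎

We also need the multiplication gadget of Ishai, Sahai and Wagner [ISW03], in a nondeterministic form. Represent a bit $\alpha$ by *shares* $\alpha_1,\dots,\alpha_d$ with sum $\alpha$ modulo 2. To negate it, negate the first share. The *gadget* for $\alpha\beta=\gamma$ consists of the following equations modulo 2:
$$Y_{ij}=X_{ij}+\alpha_i\beta_j\quad(i,j\in[d]),\qquad\qquad \sum_j(X_{ij}+Y_{ji})=\gamma_i\quad(i\in[d]).$$
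Each equation may be expressed by a formula with private existential variables. These and the $X_{ij},Y_{ij}$ are the *internal* variables of the gadget.

The *indices* of $X_{ij}$, of $Y_{ij}$, and of the private variables of their equation are $i$ and $j$. An $i$-th share has the index $i$, as do the private variables of the $i$-th sum equation.

**Lemma 11.** *The gadget is solvable for given shares if and only if $\alpha\beta=\gamma$. Suppose a solution is given, and its shares are changed outside an index set $E\subseteq[d]$ so that $\alpha\beta=\gamma$ still holds. Then there is a new solution that retains every internal variable all of whose indices lie in $E$.*

*Proof.* Adding all equations gives $\alpha\beta=\gamma$.

For the second assertion, retain $X_{ij}$ when $i\in E$, and retain $Y_{ij}$ when $j\in E$. Complete these values to satisfy the equations of the first kind. This is possible because $\alpha_i\beta_j$ is unchanged for $i,j\in E$.

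The sum equations with $i\in E$ still hold. Since $\alpha\beta=\gamma$, an even number of the others fail. Flipping $X_{ij}$ and $Y_{ij}$, for distinct $i,j\notin E$, toggles exactly the sum equations $i$ and $j$. So we can repair them in pairs. Retain the private variables of equations whose arguments are unchanged, and choose the others anew.

With $E=\emptyset$ no initial solution is needed, which proves solvability. ∎

## 6 A Dichotomy Theorem for Almost All Orderings

**Theorem 12.** *Let $S$ be hard and $f\in\mathrm{FP}^{\mathrm{NP}[r]}$. Then $f$ has a deterministic order-free reduction to $\mathit{LexMin}\mathrm{SAT}(S)$ with loss $r\cdot\mathrm{polylog}\,n$. The number $n$ of variables can be made larger than any prescribed polynomial in $|x|$, and $g_1$ does not use $\pi$. If constants are allowed, it suffices that $S$ is not Schaefer.*

*Proof.* We first construct the formula, then analyze it with constants, and finally remove the constants.

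**Expressing equations.** We use the indicator construction of [JCG97]. Let $R$ be the relation of a clause on three distinct variables, or the relation $\ne$. Write its $m$ tuples as the rows of a matrix. The columns are distinct and nonconstant.

Take a variable for each vector in $\{0,1\}^m$. Let $\Gamma_R$ be the $S$-formula saying that the resulting $m$-ary function is a polymorphism of $S$. The variables of the columns are the arguments of $R$. The variables of the all-zero and all-one vectors are called $u_0$ and $u_1$, and are shared by all such formulae. The remaining variables are private.

Proposition 2 gives three facts.

- For $(u_0,u_1)=(0,1)$, the models are the projections, so $\Gamma_R$ expresses $R$.
- In a model with $u_0=u_1$, all variables have this value, and $S$ is 0-valid or 1-valid accordingly.
- A model with $(u_0,u_1)=(1,0)$ exists only if the relations of $S$ are closed under complement.

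Note that $\Gamma_{\ne}$ has no private variables. We express other equations by linear-size 3-CNFs, and then by the formulae $\Gamma_R$. Until the last step, $u_0,u_1$ are the constants $0,1$.

**The formula.** Take $\varphi$ from Proposition 6 and $\Psi$ from Lemma 10. Let each variable occur in at most $g$ constraints of $\Psi$. Let $U$ be $N$ plus the number of constraints, and put
$$b=\lceil\log(2U)\rceil,\qquad d=2b(g+1).$$

For each $e\in[N]$ add a *chain*. It has new variables $z_e^0,\dots,z_e^{d-1}$ and $d$ *links*
$$z_e^{j-1}\cdot z_e^{j-1}=z_e^j\quad(1\le j\le d),\qquad\text{where } z_e^d=z_e.$$
Replace every variable by $d$ shares, and every constraint and link by its gadget.

Next, give each $e$ an *entrance*. It consists of a variable $\bar t_e$, an equation saying that $\bar t_e$ is the negated sum of the shares of $z_e^0$, and $W$ *twins* $t_{e,j}$ with the constraints $t_{e,j}\ne\bar t_e$. Call the resulting formula $\Phi$.

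A *unit* is a constraint of $\Psi$ or a whole chain. It *owns* the internal variables of its gadgets. The shares of each variable are owned by one fixed unit in which that variable occurs.

Let $M=O(d^3)$ bound the number of variables owned by any unit. Let it also bound the number of variables in a chain and its entrance, not counting twins. Put $W=20M$. Then $\Phi$ is satisfiable and has between $N$ and $N\,\mathrm{polylog}\,N$ variables.

From a model, $g_1$ recovers a solution of $\Psi$, then a certificate, then its value $v$. It computes its output as if $v=\mathrm{opt}$.

**Early variables.** Generate a uniform ordering by giving the variables independent uniform *times* in $[0,1]$. Call a variable *early* if its time is less than $1/(2M)$.

A unit is *broken* if it owns at least $b$ early variables. This has probability at most $2^{-b}\le1/(2U)$, independently for different units. So at least $k$ units are broken with probability at most $2^{-k}$.

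Let $T$ consist of the variables of $\Psi$ that occur in broken units. Choose $k=K/\mathrm{polylog}\,N$ so that, whenever fewer than $k$ units are broken, Lemma 10 applies to $T$ and gives a set $J$ with
$$|J|\le K/(4\log N)\le N/20.$$

**The ordering induced on $[N]$.** The *cut* of chain $e$ is its first link without an early internal variable, or its last link if there is no such link. An unbroken chain always has such a link.

The *head* of $e$ consists of the entrance, the links before the cut, and the shares on the entrance side of the cut. It meets the rest of $\Phi$ only through the cut. For $c\in\{0,1\}$, let $I_e^c$ be the lexicographically least solution of the head in which the twins equal $c$.

Call $e$ *active* if the first difference between $I_e^0$ and $I_e^1$ is at an early variable and $I_e^0$ is the smaller assignment. Let $\tau_e$ be the time of that difference. Let $\pi$ list the active elements by increasing $\tau_e$, followed by the inactive elements in uniformly random order.

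These data are independent and identically distributed for different $e$. Hence $\pi$ is a uniform ordering of $[N]$.

If the first variable of the entrance and chain of $e$ is an early twin, then $e$ is active. This has probability at least $20/21-\exp(-10)>0.95$. By Hoeffding's inequality, at least $4N/5$ elements are active, except with probability $2^{-N/20}$.

Assume from now on that at least $4N/5$ elements are active and fewer than $k$ units are broken. Let $I$ be the minimal model of $\Phi$, and let $z$ be the vector it represents.

*Claim.* There is no feasible $z'$ with all of the following properties:

- $z'$ agrees with $z$ on $J$;
- $z'_e\ge z_e$ for all inactive $e$;
- $z'$ is lexicographically smaller than $z$ on the active elements, ordered by $\pi$.

Suppose there is one. By Lemma 10, extend $z'$ to a solution of $\Psi$ that is unchanged on $T$, and give all variables of chain $e$ the value $z'_e$. No variable of a broken unit changes its value.

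For each unbroken unit, collect the indices of the early variables it owns. There are fewer than $2b$ of them. A variable whose value changes occurs in at most $g+1$ units, all unbroken. So it has a share whose index was collected by none of these units, and we flip that share.

Repair the affected gadgets by Lemma 11, using the indices collected by their units. This preserves every early variable owned by a unit. Finally, for each $e$ with $z'_e\ne z_e$, put $I_e^{z'_e}$ on the head and solve the cut anew. The chain of such an $e$ is unbroken, so its cut has no early internal variable.

We obtain a model $I'$ that agrees with $I$ on all early variables outside the changed heads.

Let $I^\circ$ be the assignment obtained from $I$ by putting $I_e^{z_e}$ on each changed head. It need not be a model, but $I^\circ\le I$ lexicographically.

The assignments $I'$ and $I^\circ$ differ at an early variable, because some active head has changed. Their first difference is therefore the first difference between $I_e^0$ and $I_e^1$ for some changed $e$. There are two cases.

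*Case 1: $e$ is inactive.* Then $z'_e=1$. Since the difference is early, $I_e^1$ is the smaller assignment.

*Case 2: $e$ is active.* Then $e$ is the first changed active element under $\pi$. So $z'_e=0$, and $I_e^0$ is the smaller assignment.

In both cases $I'<I^\circ\le I$. This contradiction proves the claim.

**Counting exceptional orderings.** Obtain $\pi'$ from $\pi$ by moving the elements of $J$ with $z_e=0$ to the front and those with $z_e=1$ to the end. The first $3N/4$ positions of $\pi'$ contain only elements of the former kind and active elements outside $J$.

Then $z$ is stable for $\pi'$. Otherwise take a feasible vector that is smaller on those positions. It vanishes on the elements moved to the front. Raise it to 1 on the elements moved to the end and on all inactive elements outside $J$. The result contradicts the claim.

So if $g_1$ errs, $\pi'$ is one of the orderings excluded in Lemma 8. From any ordering, at most
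$$(N^2)^{K/(4\log N)}=2^{K/2}$$
orderings can be reached by moving at most $K/(4\log N)$ elements. Since $\pi$ is uniform, the total probability of error is at most
$$2^{-k}+2^{-N/20}+2^{K/2}\,2^{-K}\le 2^{-N/(r\,\mathrm{polylog}\,N)}.$$
This proves the theorem for formulae with constants.

**Removing the constants.** Now let $S$ be hard, and regard $u_0,u_1$ as variables.

*Case 1: $S$ is not closed under complement.* Every model has $(u_0,u_1)=(0,1)$, except possibly the all-one assignment. The latter is not minimal for any ordering. So the analysis applies unchanged.

*Case 2: $S$ is closed under complement.* Then $S$ is neither 0-valid nor 1-valid, and every model has $u_0\ne u_1$. Take two copies of $\Phi$ that share only $u_0,u_1$, with their roles exchanged in the second copy. The conjunction is satisfiable, by complementing a model of the first copy.

In the minimal model, one copy sees the intended constants. That copy receives its own minimal model for the induced ordering, and $g_1$ decodes it. The probability of error at most doubles. ∎

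Every function in OptP is computable with polynomially many NP queries. Taking $n$ to be a sufficiently large polynomial in $|x|$, and using Proposition 1, we obtain the following.

**Corollary 13 (Dichotomy Theorem for Almost All Orderings).** *Let $\varepsilon>0$. If $S$ is 0-valid, Horn, anti-Horn, bijunctive or affine, then minimal assignments of $S$-formulae are computable in polynomial time for every ordering. Otherwise every function in OptP has an order-free reduction to $\mathit{LexMin}\mathrm{SAT}(S)$ in which, for all sufficiently long inputs, at most a fraction $2^{-n^{1-\varepsilon}}$ of the orderings is exceptional.*

**Example 14.** The relation $\{(1,0,0),(0,1,0),(1,1,1)\}$ considered in [RV98] is hard and 1-valid. All its formulae are satisfiable, yet their minimal assignments are OptP-hard even under a random ordering.

Complementing all relations gives the same results for maximal assignments, with 1-valid in place of 0-valid.

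## 7 A Tradeoff Theorem for $\mathrm{P}^{\mathrm{NP}}$

We now show that Theorem 12 cannot be improved by more than polylogarithmic factors without saving oracle queries. The idea is to minimize the *number* of ones in a few random groups of variables. The resulting model is lexicographically minimal for an ordering whose distribution is not too far from uniform.

Let $\Phi$ be any satisfiable formula with variable set $V$, where $|V|=n$. For a colouring $c:V\to[t]$, the *profile* of a model lists its numbers of ones in the colours $1,\dots,t$. A model is *$c$-optimal* if its profile is lexicographically least.

Fix an arbitrary $c$-optimal model $I_c$ for each $c$, and perform the following experiment.

1. Draw $c$ uniformly.
2. Let $J$ consist of the variables $e$ with $I_c(e)=1$ for which some model vanishes at $e$ and at all zeros of $I_c$ of colour less than $c(e)$.
3. Give each $e\in J$ an independent uniform colour from $\{c(e)+1,\dots,t+1\}$. Call the new colouring $c'$.
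4. Draw $\pi$ uniformly among the orderings that list the variables by nondecreasing $c'$.

**Lemma 15.** *Always $\min_\pi(\Phi)=I_c$. If $X$ contains a fraction $\delta$ of all orderings, then*
$$\Pr[\pi\in X]\le\sqrt\delta\,\exp\Bigl(\frac{n\,(3+\ln(t+1))}{t}\Bigr).$$

*Proof.* Let $Z_i$ be the set of zeros of $I_c$ of colour at most $i$. For $e$ with $I_c(e)=1$, let $d(e)$ be the least $i\ge0$ such that no model vanishes on $Z_i\cup\{e\}$.

We have $d(e)\le c(e)$, since a model vanishing on $Z_{c(e)}\cup\{e\}$ would have a smaller profile. Equality holds exactly for $e\in J$. Thus $c'(e)>d(e)$ for every one $e$ of $I_c$, while the zeros keep their colours.

So $\pi$ lists all of $Z_{d(e)}$ before $e$. A model that agrees with $I_c$ before $e$ must therefore equal 1 at $e$. This proves $\min_\pi(\Phi)=I_c$.

It follows that $c'$ determines $I_c$, the sets $Z_i$, and the function $d$. Consequently $c'$ and $J$ determine $c$. Each $e\in J$ had
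$$t+1-c(e)\ge t+2-c'(e)$$
choices in step 3. Summing over all possible $J$, we get for every $\gamma:V\to[t+1]$
$$\Pr[c'=\gamma]\le t^{-n}\omega(\gamma),\qquad\text{where }\ \omega(\gamma)=\prod_{e\in V}\Bigl(1+\frac1{t+2-\gamma(e)}\Bigr).$$
Moreover,
$$\sum_\gamma\omega(\gamma)^2=\Bigl(\sum_{j=1}^{t+1}(1+1/j)^2\Bigr)^n\le\bigl(t+5+2\ln(t+1)\bigr)^n.$$

Let $\chi(\gamma)$ be the fraction of the orderings sorted by $\gamma$ that lie in $X$. A uniform $\gamma$ followed by a uniform sorted ordering gives a uniform ordering. Hence
$$\sum_\gamma\chi(\gamma)^2\le\sum_\gamma\chi(\gamma)=\delta(t+1)^n.$$
By the Cauchy–Schwarz inequality,
$$\Pr[\pi\in X]\le t^{-n}\sum_\gamma\omega(\gamma)\chi(\gamma)\le\sqrt\delta\,\Bigl(1+\frac1t\Bigr)^{n/2}\Bigl(1+\frac{5+2\ln(t+1)}t\Bigr)^{n/2}.$$
The stated bound follows from $1+u\le e^u$. ∎

**Theorem 16.** *Suppose a language $A$ has a randomized order-free reduction with loss $r$ to the minimal assignment problem for unrestricted formulae. Then*
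$$A\in\mathrm{BPP}^{\mathrm{NP}[O(r\log(2r)\log|x|)]}.$$

*Proof.* Compute $\Phi_x$ and test its satisfiability. If it is unsatisfiable, or if $n<8r$, draw a uniform $\pi$, compute $\min_\pi(\Phi_x)$ with $O(r)$ queries, and apply $g_1$.

Otherwise choose $t=O(r\log(2r))$ with
$$\frac{3+\ln(t+1)}t\le\frac{\ln2}{4r}.$$
Draw $c$, and find the optimal profile by binary search with $t\lceil\log(n+1)\rceil$ queries.

Once this profile is known, $c$-optimality can be checked in polynomial time. By Proposition 5, one round of parallel queries finds a $c$-optimal model with probability $0.99$. A second round determines $J$. Draw $c'$ and $\pi$ as in the experiment, and apply $g_1$. Only one bit is output, so for fixed random choices these two rounds can be replaced by $O(\log|x|)$ adaptive queries.

Fix the random string of the search for a model, and define $I_c$ arbitrarily where the search fails. Suppose the reduction meets its bound on exceptional orderings. By Lemma 15, the ordering $\pi$ is exceptional with probability at most
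$$2^{-n/(2r)}\,2^{n/(4r)}\le1/4.$$
We add $0.01$ for the reduction, $0.01$ for the search, and an arbitrarily small amount for sampling with fair coins. The total error is below $1/3$. ∎

**Corollary 17 (Tradeoff Theorem).** *Let $S$ be hard. For every language $A$ and every bound $r$, the following are equivalent.*

1. *$A$ has a randomized order-free reduction to $\mathit{LexMin}\mathrm{SAT}(S)$ with loss $r\cdot\mathrm{polylog}\,|x|$.*
2. *$A$ has such a reduction to the problem for unrestricted formulae.*
3. *$A\in\mathrm{BPP}^{\mathrm{NP}[r\cdot\mathrm{polylog}\,|x|]}$.*

*Proof.* Statement 1 implies statement 2, and statement 2 implies statement 3 by Theorem 16.

Given statement 3, reduce the error to $0.01$ by constantly many repetitions. Then apply Theorem 12 to the output of the algorithm, regarded as a function of $x$ and its random string. ∎

The two theorems also show exactly what an improvement of Corollary 13 would mean.

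**Corollary 18.** *Let $S$ be hard.*

1. *Every language in $\mathrm{P}^{\mathrm{NP}}$ has a randomized order-free reduction to $\mathit{LexMin}\mathrm{SAT}(S)$ with loss $|x|^{o(1)}$ if and only if $\mathrm{P}^{\mathrm{NP}}\subseteq\mathrm{BPP}^{\mathrm{NP}[|x|^{o(1)}]}$. In particular, the fraction in Corollary 13 cannot be improved to $2^{-n^{1-o(1)}}$ unless this inclusion holds.*
2. *If the fraction in Corollary 13 can be improved to $2^{-\Omega(n)}$, then $\mathrm{P}^{\mathrm{NP}}\subseteq\mathrm{BPP}^{\mathrm{NP}[O(\log|x|)]}$.*

We leave open whether the polylogarithmic gap in Corollary 17 can be closed, and whether Theorem 16 can be derandomized when the reduction is deterministic.

## References

[BCF+16] E. Ben-Sasson, A. Chiesa, M. A. Forbes, A. Gabizon, M. Riabzev, N. Spooner. On probabilistic checking in perfect zero knowledge. arXiv:1610.03798, 2016.

[BCGL92] S. Ben-David, B. Chor, O. Goldreich, M. Luby. On the theory of average case complexity. *J. Comput. Syst. Sci.* 44, 1992.

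[BCGV16] E. Ben-Sasson, A. Chiesa, A. Gabizon, M. Virza. Quasi-linear size zero knowledge from linear-algebraic PCPs. *TCC*, 2016.

[Ben65] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[BFS12] G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. *SPAA*, 2012.

[BH91] S. Buss, L. Hay. On truth-table reducibility to SAT. *Inform. Comput.* 91, 1991.

[BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38, 2008.

[BV26] M. Bafna, N. Vyas. Private PCPs from product expansion. ECCC TR26-150, 2026.

[Che09] H. Chen. A rendezvous of logic, complexity, and algebra. *ACM Comput. Surv.* 42, 2009.

[Coo88] S. A. Cook. Short propositional formulas represent nondeterministic computations. *Inform. Process. Lett.* 26, 1988.

[CT95] Z.-Z. Chen, S. Toda. The complexity of selecting maximal solutions. *Inform. Comput.* 119, 1995.

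[FGLS19] F. Fomin, S. Gaspers, D. Lokshtanov, S. Saurabh. Exact algorithms via monotone local search. *J. ACM* 66, 2019.

[GS89] Y. Gurevich, S. Shelah. Nearly linear time. *Logic at Botik '89*, LNCS 363, 1989.

[ISW03] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[JCG97] P. Jeavons, D. Cohen, M. Gyssens. Closure properties of constraints. *J. ACM* 44, 1997.

[Kre88] M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 1988.

[KUW88] R. M. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.* 36, 1988.

[PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.

[RMK+80] R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.* 20, 1980.

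[RV98] S. Reith, H. Vollmer. The complexity of computing optimal assignments of generalized propositional formulae. arXiv:cs/9809116, 1998.

[Sch78] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[tCS13] B. ten Cate, L. Segoufin. Unary negation. arXiv:1309.2069, 2013.

[VV86] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
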